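# Shipper Collaboration: A Short Hardness Proof for Constrained Lane Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shippers who combine their truckload lanes into tours face a covering problem: cover a given set of arcs in a directed Euclidean graph by cycles of minimum total length. Ergun, Kuyzu, and Savelsbergh stated that this problem is NP-hard when either the length or the cardinality of the cycles is bounded. We prove both statements with one short reduction from vertex cover, in which each vertex becomes a feasible cycle and no other cycle is feasible. The digraph is sparse, its nodes are consecutive integers on a line, and the cardinality bound is 6. A separate short argument covers complete Euclidean digraphs, with both bounds part of the input.

## 1 Introduction

A truck that has delivered a load often drives empty to its next pickup. Shippers can reduce this repositioning by pooling their lanes and offering a carrier closed tours. A tour must be manageable for one driver, so there is usually a limit on its length or on its number of legs.

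Ergun, Kuyzu, and Savelsbergh [2] modeled this situation as the lane covering problem. Without a limit on the tours, it is a minimum cost circulation problem. Their main complexity result (Theorems 2 and 3 of [2]) is that either limit makes it NP-hard. Their argument starts from 3-Partition, makes three copies of each number, and joins the copies by very long arcs. A second construction subdivides arcs to turn length into cardinality. The argument does not place the nodes in Euclidean space, and one direction of its equivalence fails (see Section 3).

In this paper we prove the result without encoding any numbers. Given a triangle-free graph of maximum degree three, we turn its edges into lanes and its vertices into tours, so that lane covers are vertex covers. All lanes have the same length and point the same way along a line. As a result, the length of a cycle is proportional to its cardinality, and the two limits become a single condition.

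This proof is in Section 2.2. Like the reduction in [2], it uses a digraph that is not complete. Section 2.3 is an independent supplement for the model in which a truck may drive directly between any two nodes.

## 2 Problem Definition and Complexity

### 2.1 Lane Covering Problem

A *directed Euclidean graph* is a digraph $D=(N,A)$ whose nodes are points in Euclidean space. The cost $c(a)$ of an arc is the distance between its ends, and the length of a cycle is the sum of its arc costs. An instance of the *Lane Covering Problem* (LCP) consists of such a graph and a set $L\subseteq A$ of *lanes*. A *cover* is a set of simple directed cycles that together contain every lane. The cycles may share arcs. The goal is to minimize the cost of the cover, which is the sum of the lengths of its cycles.

### 2.2 Constrained Lane Covering Problems

In the *cardinality constrained* problem (CCLCP), a cycle is feasible if it has at most $K$ arcs. In the *length constrained* problem (LCLCP), it is feasible if its length is at most $B$. A cover may use only feasible cycles.

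**Theorem 1** *LCLCP and CCLCP are strongly NP-hard, even if the nodes are consecutive integers on a line and, for CCLCP, $K=6$.*

We start from the following problem, which is NP-complete on simple graphs of maximum degree three [4].

**Vertex Cover.** *Given a graph $G=(V,E)$ and an integer $q$, decide whether some set of at most $q$ vertices contains an end of every edge.*

It is well known that $G$ may also be assumed triangle-free, because replacing an edge $uv$ by a path $u,x,y,v$ raises the minimum size of a vertex cover by exactly one [11]. Indeed, an old cover contains, say, $u$, and we add $y$. A new cover either contains both $x$ and $y$, which we replace by $u$, or contains just one of them, which we delete. Replacing every edge in this way removes all triangles.

**Proof of Theorem 1:** Let $G=(V,E)$ be triangle-free with maximum degree at most three. Attach pendant edges, each leading to a new leaf, until every vertex of $V$ has degree three. Number all edges, old and new, $1,\dots,m$.

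The nodes of $D$ are the points $1,\dots,2m$ on the real line. For each $v\in V$, with incident edges $e<f<g$, define the cycle

$$C_v:\quad e\to e+m\to f\to f+m\to g\to g+m\to e .$$

Let $A$ be the set of arcs of these cycles, and put

$$L=\{(e,e+m): e\in E\},\qquad K=6,\qquad B=6m .$$

We make two observations.

- *The two constraints coincide.* Every cycle alternates between rightward arcs $(e,e+m)$, all of length $m$, and leftward arcs. It travels equally far in the two directions. Hence a cycle with $r$ rightward arcs has $2r$ arcs and length $2rm$, and either constraint says that $r\le 3$.

- *The feasible cycles are exactly the cycles $C_v$.* A leftward arc $(e+m,f)$ exists only if $f$ immediately follows $e$ in the cyclic order of the three edges at a common end. Two edges have at most one common end. So no edge follows itself and no two edges follow each other, which excludes $r=1$ and $r=2$. If $r=3$, the three edges involved meet pairwise. There is no triangle, so they all meet at one vertex $v$. All three leftward arcs then come from $C_v$, and the cycle is $C_v$.

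The cycle $C_v$ has length $6m$, and it contains the lane $(e,e+m)$ exactly when $v$ is an end of $e$. Thus, in both problems, there is a cover of cost at most $6mq$ if and only if $G$ has a vertex cover of size at most $q$. The construction takes polynomial time, and all its numbers are polynomially bounded. □

### 2.3 Complete Digraphs

The computational study in [2] uses complete digraphs. Both problems remain hard in that setting.

**Theorem 2** *With $B$ and $K$ part of the input, LCLCP and CCLCP are strongly NP-hard on complete Euclidean digraphs whose nodes are distinct integers on a line.*

**Proof:** The following problem is NP-complete even when its numbers are written in unary [3, Problem SP16].

**Numerical 3-Dimensional Matching.** *Given positive integers $a_1,\dots,a_{3n}$ and $T$ with $\sum_i a_i=nT$, and a partition of the indices into classes $I_1,I_2,I_3$ of size $n$, decide whether the indices can be partitioned into triples $(i,j,k)\in I_1\times I_2\times I_3$ with $a_i+a_j+a_k=T$.*

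Put $M=9n$ and take three hubs $h_1=-1$, $h_2=0$, $h_3=1$, with $h_4=h_1$. For $i\in I_t$ define the path

$$P_i:\quad h_t\to i+M\to i+2M\to\dots\to i+a_iM\to h_{t+1}.$$

Interior nodes of different paths differ modulo $M$. Let $L$ consist of the arcs of these paths, and let $D$ be the complete digraph on their $nT+3$ nodes. Put $K=T+3$ and $B=2M(T+1)$. The size of the instance and all its numbers are polynomial in $n$ and $T$.

A simple cycle made of lanes follows whole paths from hub to hub and visits each hub once. These cycles are therefore exactly the unions $P_i\cup P_j\cup P_k$ with $(i,j,k)\in I_1\times I_2\times I_3$. Write $s=a_i+a_j+a_k$. Such a cycle has $s+3$ arcs and, as the hub coordinates sum to zero, length $2Ms+2(i+j+k)$. Since $0<i+j+k<M$, either constraint says that $s\le T$.

All arcs have positive cost. So a cover costs at most $\sum_{a\in L}c(a)$ exactly when it uses each lane once and uses no other arc. Such covers correspond to partitions of the indices into $n$ triples from $I_1\times I_2\times I_3$, each with $s\le T$. The $n$ sums add up to $nT$, so this is the same as requiring $s=T$ for every triple. □

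## 3 Literature

The closest work is that of Ergun et al. [2], to whom the two problems and the hardness statements are due. Hochbaum and Olinick [5] studied the undirected problem of covering all edges by cycles of bounded cardinality. Immorlica et al. [7] proved a $(1+\ln 2)$-approximation for metric lane covering, and APX-hardness for cycle cover variants with bounded size or length. We know that paper through its stated results and make no detailed comparison with its reduction. Hardness of covering by short cycles can also be approached through Holyer's theorem that partitioning the edges of a graph into triangles is NP-complete [6]. That route leaves the work to his reduction from 3-SAT, which glues together triangulated tori.

The ingredients of our proofs are familiar. The double subdivision is due to Poljak [11]. Representing an object by an arc between two copies of it goes back at least to Karp's reduction to feedback arc set [8]. It is folklore that vertex covers of a triangle-free graph correspond to clique covers of its line graph; see Munaro [10] for clique covers in sparse graphs. Theorem 1 realizes this correspondence by directed cycles on a line. Theorem 2 keeps the three-layer idea and the unary subdivision of [2]. It encodes numbers by parallel paths, a standard device for length-bounded disjoint path problems such as that of [9].

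Finally, we explain why the reduction in [2] cannot be used as printed. It places a lane of length $a_i$ in each of three layers for every item $i$ of a 3-Partition instance with $3n$ items and target $T$. Lanes of distinct items in cyclically consecutive layers are joined by arcs of a large length $W$. The claim is that a 3-partition exists exactly when there is a cover of cost $3n(T+3W)$ under the length bound $T+3W$. (We read this bound as inclusive, in accordance with the definition of LCLCP.) But such a cover only supplies triples of sum $T$ that use each item *three times*, and this does not imply a partition.

For an example, take $n=6$, $T=120$, and items of size $40+d$, where $d$ runs through

$$0,0,0,0,\quad 1,1,1,\quad -2,-2,-2,-2,\quad 3,3,\quad 4,4,\quad 5,\quad -6,\quad -8 .$$

No two nonzero offsets are opposite, so the only zero-sum triple containing $0$ is $(0,0,0)$. There are four zeros, so no 3-partition exists. Now take the following 18 zero-sum triples:

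- four copies each of $(0,0,0)$, $(1,1,-2)$, and $(-2,-2,4)$;
- two copies each of $(3,5,-8)$ and $(3,3,-6)$;
- one copy each of $(4,4,-8)$ and $(1,5,-6)$.

Assign the items of each offset to the occurrences of that offset in rotation. Each triple receives three distinct items, and each item lies in three triples. The incidence graph of items and triples is cubic and bipartite, so by König's theorem it has a proper edge coloring with three colors. Using the colors as layers gives a cover of cost $18(T+3W)$. The reduction thus maps a no-instance to a yes-instance.

## 4 Conclusions

The NP-hardness of both constrained lane covering problems follows from one construction and two observations. The only outside result needed for Theorem 1 is the NP-completeness of vertex cover in graphs of maximum degree three. The proof uses no strongly NP-complete number problem, no penalty arcs, and no second reduction for the cardinality bound, and its Euclidean coordinates are explicit. Theorem 1 gives a fixed cardinality bound and Theorem 2 gives complete digraphs. We make no claim about imposing both restrictions at once.
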